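# Uniqueness of Kantorovich Potentials on Supports with Infinitely Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staudt, Hundrieser and Munk proved that Kantorovich potentials are unique if the source support has finitely many components, each component has unique potentials, the conjugate potentials are continuous, and the masses are non-degenerate. We extend this theorem to supports with any number of components, Cantor sets included. Uniqueness is assumed only on countably many pieces. The remaining parts of the two supports need only have packing dimensions $a$ and $b$ with $1/a+1/b>1$, or the analogous inequality for costs that are not smooth. This threshold is sharp. For compact supports we obtain a necessary and sufficient condition for uniqueness, in which masses are compared only on clopen sets, and a stability estimate that applies to totally disconnected marginals. The main tool is a Sard-type theorem for products of two metrics, proved with Shannon entropy.

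## 1 Introduction

Optimal transport compares two probability measures through the least cost of rearranging one into the other. Throughout, $\mu$ and $\nu$ are Borel probability measures on complete separable metric spaces $X$ and $Y$, the cost $c\colon X\times Y\to[0,\infty)$ is continuous, and
$$
\mathrm{OT}_c(\mu,\nu)=\inf_{\pi}\int c\,d\pi<\infty ,
$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$. We fix an optimal plan $\pi$ and put
$$
S=\operatorname{supp}\mu,\qquad T=\operatorname{supp}\nu,\qquad \Gamma=\operatorname{supp}\pi .
$$
The projections of $\Gamma$ are $\Gamma_X\subset S$ and $\Gamma_Y\subset T$. The dual problem maximizes $\int f\,d\mu+\int f^c\,d\nu$, where $f^c(y)=\inf_x\, c(x,y)-f(x)$. Its generalized solutions, the *Kantorovich potentials*, are the $c$-concave functions $f$ with $f(x)+f^c(y)=c(x,y)$ on $\Gamma$. They are *unique* if any two differ by a constant $\mu$-almost surely. Limit theorems in statistical and entropic optimal transport often require this property.

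The main theorem of Staudt, Hundrieser and Munk (2022) gives uniqueness when $S$ has finitely many components and three conditions hold:

1. All $f^c$ are continuous on $T$.
2. No non-trivial unions of components of $S$ and of $T$ have equal mass.
3. The problem restricted to each component of $S$ has unique potentials.

Their proof links components in pairs through contact points. This cannot work for a Cantor measure, whose components carry no mass. The second condition also becomes too demanding: if the components of $S$ have masses $2^{-i}$, their unions take every mass in $[0,1]$.

Our main result removes the restriction on the number of components. Call $R\subset S$ *rigid* if $f_1-f_0$ is constant on $R\cap\Gamma_X$ for all potentials $f_0,f_1$. Rigid subsets of $T$ are defined in the same way with $f_1^c-f_0^c$ and $\Gamma_Y$. Points are rigid, and so are the components in condition 3. For $z=(x,y)$ and $z'=(x',y')$, let
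$$
\Delta(z,z')=c(x,y')+c(x',y)-c(x,y)-c(x',y').
$$
Given $\alpha,\beta>0$, the cost is *of type $(\alpha,\beta)$* if each compact subset of $S\times T$ admits a constant $\Lambda$ such that, on this subset,
$$
|\Delta(z,z')|\le \Lambda\, d(x,x')^\alpha\, d(y,y')^\beta .
$$
Every $C^2$ cost on Euclidean spaces is of type $(1,1)$. A Lipschitz cost is of type $(\alpha,\beta)$ whenever $\alpha+\beta=1$. We replace finiteness and condition 3 by the following assumption.

> **(D)** There are $M\subset S$ and $N\subset T$ such that $S\setminus M$ and $T\setminus N$ are countable unions of rigid sets. Either one of $M,N$ is empty, or both have finite packing dimension and $c$ is of a type $(\alpha,\beta)$ with
> $$\frac{\alpha}{\dim_P M}+\frac{\beta}{\dim_P N}>1. \tag{1}$$

The choice $M=S$, $N=T$ is allowed and assumes nothing about the potentials. Masses will be compared through
$$
V(\mu)=\{\mu(A): A\subset S\text{ non-trivial and clopen}\}\subset(0,1).
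$$

**Theorem 1.**

**(a)** *Assume (D). Suppose that $f^c$ is continuous on $T$ for every potential $f$, and that $S$ is covered by a compact set and finitely many rigid sets. Suppose also that $\mu(A)\ne\nu(B)$ whenever $B\subset T$ is non-trivial and clopen and $A\subset S$ is a Borel set that splits no rigid set. Then the Kantorovich potentials are unique.*

**(b)** *Assume (D), let $S$ and $T$ be compact, and let $f$ be any potential. Uniqueness fails if and only if there are non-trivial clopen sets $A\subset S$ and $B\subset T$ with*
$$
\mu(A)=\nu(B)\qquad\text{and}\qquad f\oplus f^c<c\ \text{ on } A\times(T\setminus B). \tag{2}
$$
*In particular, the potentials are unique if $V(\mu)\cap V(\nu)=\emptyset$.*

**(c)** *Inequality (1) is sharp. For all $\alpha,\beta,a,b>0$ with $\alpha/a+\beta/b\le1$, there is a problem with a cost of type $(\alpha,\beta)$, compact supports of packing dimensions $a$ and $b$, and $V(\mu)\cap V(\nu)=\emptyset$, whose potentials are not unique. If $\alpha=\beta=1$ and $1/a+1/b=1$, the cost can be the squared distance on a Euclidean space.*

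The theorem of Staudt, Hundrieser and Munk is the case of (a) in which $S$ consists of finitely many rigid components. The covering hypothesis in (a) cannot be dropped (Example 3). Part (b) decides uniqueness in degenerate cases as well. A compact metric space has only countably many clopen sets, so (b) involves only countably many mass comparisons.

The proof studies the set of values taken by the difference of two potentials. Any gap in this set cuts the supports into parts of equal mass, so the task is to show that a gap exists. We prove that the set has Lebesgue measure zero under (D). For a smooth cost, a direct covering argument gives this when $M$ or $N$ has dimension below one. Reaching (1), which allows both dimensions to approach two, requires an entropy inequality that compares all pairs of scales.

Section 2 reviews earlier work, and Section 3 collects facts on potentials and rigid sets. Section 4 gives a more general form of Theorem 1(a), discusses the hypotheses, and states the stability estimate. Section 5 proves the Sard-type theorem, and Section 6 proves the main results. Appendix A contains the Euclidean example for part (c).

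**Notation.** All metrics are written $d$, and $(f\oplus g)(x,y)=f(x)+g(y)$. Continuous functions are real-valued. A subset of $S$ or $T$ is *clopen* if it is relatively closed and open, and *non-trivial* if it is neither empty nor the whole support. A Borel set $A\subset S$ *splits* a Borel set $R$ if $0<\mu(A\cap R)<\mu(R)$, and likewise in $T$. If $(x,y)\in\Gamma$, we call $x$ and $y$ *partners*.

Hausdorff and upper box dimension are written $\dim_H$ and $\overline{\dim}_B$. The packing dimension $\dim_PE$ is the infimum of $\sup_k\overline{\dim}_BE_k$ over all countable covers $(E_k)$ of $E$. In (1), division by zero gives $+\infty$. The length of an interval $I$ is $|I|$.

## 2 Related work

On finite spaces, non-degeneracy is a classical condition from linear programming (Klee and Witzgall, 1968). Acciaio and Neumann (2023) showed that dual uniqueness for finite supports is equivalent to connectedness of the graph formed by all optimal plans, and they described all dual solutions. Theorem 1(b) and Proposition 1 are counterparts for compact supports.

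For smooth costs and compact supports, uniqueness is classical if one support is the closure of a connected open set (Santambrogio, 2015, Proposition 7.18). Staudt, Hundrieser and Munk (2022) treated disconnected supports in Polish spaces, and Yang et al. (2023) independently found a related Euclidean criterion. The former allow countably many source components in two special cases: each target component of positive mass is a point, or each receives mass from finitely many source components only. The idea of combining local uniqueness with non-degeneracy is theirs.

The closest recent work is by Ford (2026). For $C^1$ costs on $\mathbb R^d$, he proves uniqueness when one support is connected by rectifiable paths and the other is bounded. For bounded supports that are unions of such pieces, he proves uniqueness if the pieces form a connected graph, where an edge means that an optimal plan moves positive mass between them. A piece of mass zero is an isolated vertex, so this criterion does not reach Cantor measures. For countably many pieces, Theorem 1(b) replaces it by an exact condition. Ford also describes the set of all potentials through infima over chains of points, starting from the classical increment bounds that we use in Lemma 1.

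Hölder stability of potentials is known for sources with densities bounded above and below on John domains (Letrouit and Mérigot, 2024; Han and Zhu, 2026). Theorem 3 concerns a different class of measures and does not improve the exponents known there.

Several ideas come from outside optimal transport. Whitney (1935) constructed a function that is not constant on a connected set of critical points, and Norton (1986) related this phenomenon to the dimension of the critical set. Inequality (1) has the form of the condition of Young (1936) for integrating one rough path against another, although no paths are available in our setting. The set $V(\mu)$ is essentially the clopen values set of Akin (1999). The case $k=1$ of Lemma 4 is the familiar bound of common information by mutual information; compare Gács and Körner (1973). We do not know an earlier version of Theorem 4.

## 3 Kantorovich potentials

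A function $f\not\equiv-\infty$ on $X$ is *$c$-concave* if it takes values in $\mathbb R\cup\{-\infty\}$ and has the form $\inf_y c(\cdot,y)-g(y)$ for some $g\colon Y\to\mathbb R\cup\{-\infty\}$. Then $f$ and $f^c$ are upper semicontinuous and $f\oplus f^c\le c$. Under our standing assumptions, optimal plans and potentials exist, and the set of potentials does not depend on $\pi$ (Villani, 2008, Theorem 5.10; Staudt, Hundrieser and Munk, 2022, Section 3).

Every Borel set of positive $\mu$-mass meets $\Gamma_X$. In particular, $\Gamma_X$ is dense in $S$. The same holds for $\nu$ and $\Gamma_Y$.

### 3.1 Regularity

For two potentials $f_0,f_1$, put
$$
u=f_1-f_0,\qquad v=f_0^c-f_1^c ,
$$
each defined where both of its terms are finite. For $(x,y)\in\Gamma$ we have $u(x)=v(y)$. We denote this common value by $w(x,y)$ and call $w\colon\Gamma\to\mathbb R$ the *offset* of the two potentials.

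**Lemma 1.** *Every offset satisfies*
$$
|w(z)-w(z')|\le\Delta(z,z')\qquad(z,z'\in\Gamma). \tag{3}
$$
*Thus offsets are continuous, and the potentials are unique if and only if all offsets are constant. If $S$ and $T$ are compact, then $\Gamma_X=S$ and $\Gamma_Y=T$, and $f|_S$ and $f^c|_T$ are continuous for every potential $f$.*

*Proof.* Since $f\oplus f^c\le c$ with equality on $\Gamma$, each potential satisfies
$$
c(x',y')-c(x,y')\le f(x')-f(x)\le c(x',y)-c(x,y). \tag{4}
$$
The two bounds do not depend on $f$ and differ by $\Delta(z,z')$. This proves (3). A continuous function on $\Gamma$ that is $\pi$-almost surely constant is constant, which gives the second claim.

In the compact case the projections of $\Gamma$ are closed and dense. Hence $f=\inf_{y\in T}c(\cdot,y)-f^c(y)$ on $S$, a finite infimum of an equicontinuous family. The same argument applies to $f^c$. ∎

### 3.2 Restrictions and rigid sets

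The following standard construction produces potentials from functions given only on the supports.

**Lemma 2.** *Let $\varphi\colon\Gamma_X\to\mathbb R$ and $\psi\colon\Gamma_Y\to\mathbb R$ satisfy $\varphi\oplus\psi\le c$, with equality on $\Gamma$. Then some potential agrees with $\varphi$ on $\Gamma_X$.*

*Proof.* Put $f=\inf_{y\in\Gamma_Y}c(\cdot,y)-\psi(y)$. This function is $c$-concave, with $f\ge\varphi$ on $\Gamma_X$ and $f^c\ge\psi$ on $\Gamma_Y$. On $\Gamma$ we obtain $c=\varphi\oplus\psi\le f\oplus f^c\le c$, so equality holds throughout. ∎

For a closed set $R\subset S$ of positive mass, the *$R$-restricted problem* is the transport problem between the marginals of $\pi_R=\pi|_{R\times Y}/\mu(R)$. The plan $\pi_R$ is optimal for it (Villani, 2008, Theorem 4.6). The next lemma shows that the pieces used in earlier work are rigid. Part (iii) is due to Ford (2026).

**Lemma 3.** *A set $R\subset S$ is rigid in each of the following cases. The same holds for subsets of $T$.*

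*(i) $R$ is non-empty and clopen, and the $R$-restricted potentials are unique.*

*(ii) $S$ and $T$ are compact, $R=\operatorname{supp}(\mu|_R)\neq\emptyset$, and the $R$-restricted potentials are unique.*

*(iii) $X$ and $Y$ are Euclidean spaces, $c$ is $C^1$, $S$ and $T$ are compact, and any two points of $R$ are joined by a Lipschitz path in $S$.*

*Proof.* In (i) and (ii), let $\Gamma'=\operatorname{supp}\pi_R\subset\Gamma$. By Lemma 2 for the restricted problem, every potential agrees with a restricted potential on $\Gamma'_X$. By Lemma 1, every offset is therefore constant on $\Gamma'$. In (i) we have $\Gamma'=\Gamma\cap(R\times Y)$, and in (ii) we have $\Gamma'_X=R$.

In (iii), let $\omega$ be a modulus of continuity of $\nabla_xc$ on $\operatorname{conv}(S)\times T$. Then $\Delta(z,z')\le\|x-x'\|\,\omega(\|y-y'\|)$. Let $x_n\to x$ in $S$ and choose partners $y_n$. Every subsequence of $(y_n)$ has a further subsequence converging to a partner of $x$. So (3) gives $u(x_n)-u(x)=o(\|x_n-x\|)$. Along a Lipschitz path in $S$, the function $u$ thus has derivative zero everywhere. ∎

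## 4 Uniqueness

### 4.1 Disconnected support

For non-compact supports, continuity of the potentials may be known only on certain subsets, and some points may have no partner. The following notion accounts for both difficulties.

**Definition 1.** A set $C\subset T$ is *tame* if it has two properties:

- $f^c|_C$ is continuous for every potential $f$.
- For each $y\in C\setminus\Gamma_Y$ there is a rigid set $R\subset S$ such that $y$ is a limit of points of $C$ with partners in $R$.

Tame subsets of $S$ are defined symmetrically.

**Theorem 2 (General supports).** *Assume (D), and fix countably many tame subsets of $S$ and of $T$. If the potentials are not unique, there are Borel sets $A\subset S$ and $B\subset T$ that split no rigid set and satisfy*
$$
0<\mu(A)=\pi(A\times B)=\nu(B)<1. \tag{5}
$$
*Moreover, $A\cap C$ is clopen in $C$ for each of the fixed sets $C\subset S$, and $B\cap C$ is clopen in $C$ for each of the fixed sets $C\subset T$.*

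This also contains the general version of the theorem of Staudt, Hundrieser and Munk (2022, Section 4.1). There $S$ has finitely many components, which are rigid by Lemma 3(i), so (D) holds with $M=\emptyset$ and $N=T$. The support $T$ has countably many components $Y_j$. Their first continuity hypothesis makes $T$ tame. Their second makes each set $\operatorname{supp}(\nu|_{Y_j})$ connected and tame. In both cases $A$ and $B$ are unions of components up to null sets, and (5) says that $\pi$ is degenerate in their sense.

In Euclidean spaces, only the boundaries of the supports matter.

**Corollary 1.** *Let $X$ and $Y$ be Euclidean spaces, let $c$ be $C^2$, and let $S$ and $T$ be compact with*
$$
\frac1{\dim_P\partial S}+\frac1{\dim_P\partial T}>1 .
$$
*Then (D) holds, and Theorem 1(b) applies.*

*Proof.* The interior of each support has countably many components, and these are rigid by Lemma 3(iii). Take $M=\partial S$ and $N=\partial T$. ∎

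In the plane, it suffices that one boundary has packing dimension below two. This includes the graph of Brownian motion on $[0,1]$, which has dimension $3/2$ and which Ford (2026) raises as an open case. This graph is connected, so $V(\mu)=\emptyset$ and uniqueness holds for every compactly supported planar target.

**Example 1 (Two Cantor measures).** Construct $S\subset\mathbb R^2$ by repeatedly replacing a square with four disjoint closed subsquares in a fixed pattern, of ratio less than $1/2$. Construct $T$ in the same way with nine subsquares of ratio less than $1/3$. Let $\mu$ and $\nu$ give equal mass to the cells of each generation. Both dimensions are below two, and they can be arbitrarily close to two.

Clopen sets are finite unions of cells, so $V(\mu)$ consists of dyadic rationals and $V(\nu)$ of triadic rationals. These two sets are disjoint. The potentials are therefore unique for every $C^2$ cost, although every component of either support is a point of mass zero.

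**Degeneracy.** The condition on clopen masses is the exact criterion for uniqueness across a whole class of costs.

**Corollary 2.** *Let $S$ and $T$ be compact sets of finite packing dimension with $\alpha/\dim_PS+\beta/\dim_PT>1$. The potentials are unique for every cost of type $(\alpha,\beta)$ if and only if $V(\mu)\cap V(\nu)=\emptyset$.*

*Proof.* Sufficiency is Theorem 1(b). Conversely, let $A,B$ be non-trivial clopen sets of equal mass. Extend $\mathbf 1_A$ and $\mathbf 1_B$ from the supports to continuous functions $g$ on $X$ and $h$ on $Y$, and put $c(x,y)=(g(x)-h(y))^2$. On $S\times T$, the quantity $\Delta$ vanishes as soon as $d(x,x')$ or $d(y,y')$ is small, so $c$ is of every type. The optimal cost is zero. Lemma 2 applies to both $(0,0)$ and $(\mathbf 1_A,-\mathbf 1_B)$. ∎

When uniqueness fails, the pairs in (2) account for all of the ambiguity.

**Proposition 1.** *Assume (D), and let $S$ and $T$ be compact. Any two potentials satisfy*
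$$
f_1-f_0=\mathrm{const}+\sum_k\ell_k\mathbf 1_{A_k}\qquad\text{on }S .
$$
*Here the $\ell_k>0$ are summable, the sets $A_k$ are ordered by inclusion, and each $A_k$ belongs to a pair of non-trivial clopen sets satisfying (2) for $f_0$. Modulo constants, the restrictions of the potentials to $S$ form a convex set. If $V(\mu)\cap V(\nu)$ has $m<\infty$ elements, this set has dimension at most $m$.*

**Dimension.** The next example proves the first assertion of Theorem 1(c). All its components are points, so it also shows that uniqueness on each component is insufficient when there are uncountably many.

**Example 2.** Let $X=\{0,1\}^{\mathbb N}$ and $Y=\{0,1,2\}^{\mathbb N}$ carry the uniform product measures. Give them the metrics $2^{-n/a}$ and $3^{-n/b}$, where $n$ is the length of the longest common prefix. The packing dimensions are $a$ and $b$, and $V(\mu)\cap V(\nu)=\emptyset$ as in Example 1.

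Let $p_2(x),p_3(y)\in[0,1]$ be the numbers with binary digits $x$ and ternary digits $y$, and put $c(x,y)=|p_2(x)-p_3(y)|$. If $\alpha/a+\beta/b\le1$, then
$$
|\Delta(z,z')|\le2\min\{d(x,x')^a,d(y,y')^b\}\le2\,d(x,x')^\alpha d(y,y')^\beta .
$$
Both $p_2$ and $p_3$ are uniformly distributed, so the optimal cost is zero. Lemma 2 applies to $(0,0)$ and to $(p_2,-p_3)$. Hence the potentials are not unique.

A change of metric shows that packing dimension cannot be replaced by Hausdorff dimension. Choose a Borel set $G\subset[0,\infty)$ of upper density one and lower density zero. Define
$$
\omega_1(e^{-s})=\exp\bigl(-\mathrm{Leb}(G\cap[0,s])\bigr),\qquad \omega_2(h)=h/\omega_1(h).
$$
Both functions are non-decreasing and tend to zero at zero. Use the ultrametrics $\omega_1(2^{-n})$ on $X$ and $\omega_2(3^{-n})$ on $Y$. Since $\min(h,h')\le\omega_1(h)\omega_2(h')$, the cost is of type $(1,1)$. Each $\omega_i(h)$ equals $h^{1-o(1)}$ along a sequence $h\to0$, so covering by cylinders gives $\dim_HX\le1$ and $\dim_HY\le1$.

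**Countable index sets.** Staudt, Hundrieser and Munk observe that their method does not extend to countably many source components in general. Theorem 1(a) gives the extension when $S$ is compact and all its components are rigid. Without the covering hypothesis, the statement is false.

**Example 3.** Let $\nu$ be Lebesgue measure on $Y=[0,1]$, and let $F$ be the Cantor function. Let $X$ be the dyadic rationals in $(0,1)$ with the discrete metric. Since $F(y)\in X$ almost everywhere, we can put $\mu=F_\#\nu$ and $c(x,y)=|x-F(y)|$.

The components of $S=X$ are countably many points of positive mass, and $T$ is connected. Every $f^c$ is continuous, because $|f^c(y)-f^c(y')|\le|F(y)-F(y')|$. However, the optimal cost is zero, and Lemma 2 applies to both $(0,0)$ and $(\mathrm{id},-F)$.

### 4.2 Stability

For compact supports, non-degeneracy can be measured at a scale $r>0$. Let $\kappa(r)\in[0,\infty]$ be the infimum of
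$$
\mu\bigl(S\setminus(A_0\cup A_1)\bigr)+\nu\bigl(T\setminus(B_0\cup B_1)\bigr)+|\mu(A_1)-\nu(B_1)|. \tag{6}
$$
Here $A_0,A_1\subset S$ are non-empty closed sets at distance at least $r$, and $B_0,B_1\subset T$ are closed, possibly empty sets at distance at least $r$. We write $W_1$ for the 1-Wasserstein distance and $\operatorname{osc}_Su=\max_Su-\min_Su$.

**Theorem 3 (Stability).** *Let $X$ and $Y$ be compact. Let $c$ be of type $(\alpha,\beta)$ and $L$-Lipschitz in each variable, with $L>0$. Suppose that $\overline{\dim}_BS<a$ and $\overline{\dim}_BT<b$, where*
$$
\gamma=(\alpha/a+\beta/b)^{-1}<1 .
$$
*For each $0<\theta<(1-\gamma)/(1+\gamma)$ there is a constant $C$ with the following property. Let $f_0$ be a potential for $(\mu,\nu)$, let $f_1$ be a potential for any pair $(\mu_1,\nu_1)$ on $X$ and $Y$, and put $W=W_1(\mu,\mu_1)+W_1(\nu,\nu_1)$. Then, for all $r>0$,*
$$
2LW<r\,\kappa(r)\quad\Longrightarrow\quad\operatorname{osc}_S(f_1-f_0)\le Cr^\theta .
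$$
*In particular, if $\kappa(r)\ge\kappa_0r^s$ on $(0,1]$ for some $\kappa_0,s>0$, then $\operatorname{osc}_S(f_1-f_0)\le C'W^{\theta/(1+s)}$, with $C'$ independent of $\mu_1$ and $\nu_1$.*

The measures of Example 1 satisfy such a bound on $\kappa$. Let $n$ be the first generation in which the cells of both sets have diameter below $r$. Let $\hat A$ and $\hat B$ be the unions of the cells of that generation that meet $A_1$ and $B_1$. They miss $A_0$ and $B_0$, so (6) is at least $|\mu(\hat A)-\nu(\hat B)|$. The first mass is a multiple of $4^{-n}$ in $(0,1)$, and the second is a multiple of $9^{-n}$. Hence $\kappa(r)\ge36^{-n}$, where $n=O(1+\log(1/r))$. The potentials between these Cantor measures are therefore Hölder stable in the uniform norm on $S$, modulo constants.

## 5 A Sard-type theorem

In this section $\alpha,\beta,a,b,\Lambda$ are positive numbers, $E$ and $F$ are metric spaces with $\overline{\dim}_BE<a$ and $\overline{\dim}_BF<b$, and
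$$
\gamma=(\alpha/a+\beta/b)^{-1}.
$$

**Theorem 4.** *Let $Z\subset E\times F$ be compact, and let $w\colon Z\to\mathbb R$ satisfy*
$$
|w(z)-w(z')|\le\Lambda\,d(x,x')^\alpha d(y,y')^\beta .
$$
*Then $\dim_Hw(Z)\le\gamma$.*

Covering $Z$ by products of balls yields only the bound $\min(a/\alpha,b/\beta)$. To improve it, we use that a given precision for $w$ can be reached by any division of precision between $x$ and $y$. The next lemma combines all these divisions. We write $H$ for Shannon entropy and $I$ for mutual information, and we use that conditional mutual information is non-negative.

**Lemma 4.** *Let $\xi_0,\dots,\xi_n$ and $\eta_0,\dots,\eta_n$ be random variables with finitely many values. Suppose that $\xi_0$ and $\eta_0$ are constant, that $\xi_{i-1}$ is a function of $\xi_i$, and that $\eta_{j-1}$ is a function of $\eta_j$. Put*
$$
m_{ij}=I(\xi_i;\eta_j\mid\xi_{i-1},\eta_{j-1})\ge0\qquad(1\le i,j\le n).
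$$
*For $1\le k\le n$,*
$$
\sum_{i\le k}\sum_{j\le n}m_{ij}\le H(\xi_k),\qquad\sum_{i\le n}\sum_{j\le k}m_{ij}\le H(\eta_k). \tag{7}
$$
*If $\tau$ has finitely many values and $H(\tau\mid\xi_i,\eta_{k-i})\le\varepsilon$ for $0\le i\le k$, then*
$$
\sum_{i+j\le k+1}m_{ij}\ge H(\tau)-(k+1)\varepsilon. \tag{8}
$$

*Proof.* For an array $h$, write
$$
Dh(i,j)=h(i,j-1)+h(i-1,j)-h(i,j)-h(i-1,j-1).
$$
With $h(i,j)=H(\xi_i,\eta_j)$ we have $m_{ij}=Dh(i,j)$. The first sum in (7) telescopes to $I(\xi_k;\eta_n)\le H(\xi_k)$, and the second is symmetric.

For any array, summing first over $j$ and then over $i$ gives
$$
\sum_{\substack{i,j\ge1\\ i+j\le k+1}}Dh(i,j)=\sum_{i=0}^kh(i,k-i)-\sum_{i=1}^kh(i,k+1-i)-h(0,0). \tag{9}
$$
Apply (9) to $h'(i,j)=H(\xi_i,\eta_j,\tau)$. The left side is non-negative, because $Dh'(i,j)=I(\xi_i;\eta_j\mid\xi_{i-1},\eta_{j-1},\tau)$. On the right, use $h'\le h+\varepsilon$ in the first sum, $h'\ge h$ in the second, and $h'(0,0)=H(\tau)$. Comparing with (9) for $h$, where $h(0,0)=0$, gives (8). ∎

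We now prove a version of Theorem 4 at a finite scale. It will also give the stability estimate.

**Lemma 5.** *Let $\sigma>\gamma$ and $0<\theta<(\sigma-\gamma)/(\sigma+\gamma)$. There is $c_0>0$ such that the following holds for all $\delta\in(0,1]$ and $Q\ge1$. Let $P$ be a probability measure on a finite set $Z\subset E\times F$. Suppose that $w\colon Z\to\mathbb R$ satisfies*
$$
|w(z)-w(z')|\le\Lambda\,d(x,x')^\alpha d(y,y')^\beta+\delta, \tag{10}
$$
*and that $P(w\in J)\le Q|J|^\sigma$ for every interval $J$ with $|J|\ge\delta$. Then $Q\ge c_0\,\delta^{-\sigma\theta}$.*

*Proof.* **Step 1: Scales.** Put $D_0=\max(4,\operatorname{diam}E,\operatorname{diam}F)$. For a large number $q$, let
$$
\varepsilon=\log_q\bigl(\Lambda D_0^{\alpha+\beta}+3\bigr),\qquad s=\sigma-2\varepsilon .
$$
Fix $q$ so large that:

- $q^{1/\alpha}\ge2$ and $q^{1/\beta}\ge2$;
- $s>\gamma$ and $s(s-\gamma)/(s+\gamma)\ge\sigma\theta$;
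- for all $i\ge1$, the space $E$ has a $q^{-i/\alpha}$-net with at most $q^{ia/\alpha}$ points, and $F$ has a $q^{-i/\beta}$-net with at most $q^{ib/\beta}$ points.

This choice does not depend on $\delta,Q,Z,P$ or $w$. All entropies are taken to base $q$. Put $n=\lfloor\log_q(1/\delta)\rfloor$ and $\ell=\log_qQ\ge0$. It suffices to show
$$
\ell\ge\sigma\theta n-4\gamma, \tag{11}
$$
since this gives the claim with $c_0=q^{-4\gamma-\sigma\theta}$. If $\ell\ge sn$, then (11) holds because $s\ge\sigma\theta$. So assume that $G:=sn-\ell>0$. In particular, $n\ge1$.

**Step 2: Entropy bounds.** Let $(x,y)$ have law $P$. Let $\xi_n$ be a point of the $n$-th net of $E$ nearest to $x$. For $i=n-1,\dots,1$, let $\xi_i$ be a point of the $i$-th net nearest to $\xi_{i+1}$. Break ties by a fixed rule, and let $\xi_0$ be constant. Define $\eta_j$ from $y$ in the same way. Then
$$
H(\xi_i)\le ia/\alpha,\qquad H(\eta_j)\le jb/\beta .
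$$
For $i\ge1$ we have $d(x,\xi_i)\le\sum_{k\ge i}q^{-k/\alpha}\le2q^{-i/\alpha}$. So, for all $0\le i\le n$, points with the same $\xi_i$ lie within $D_0q^{-i/\alpha}$ of each other. The analogous bound holds for $\eta_j$.

For $1\le k\le n$, let $\tau_k=\lfloor q^kw\rfloor$. Since $q^{-k}\ge\delta$, each value of $\tau_k$ has probability at most $Qq^{-k\sigma}$. Thus $H(\tau_k)\ge\sigma k-\ell$. Once $\xi_i$ and $\eta_{k-i}$ are given, (10) shows that $q^kw$ varies by at most $\Lambda D_0^{\alpha+\beta}+1$. Thus $H(\tau_k\mid\xi_i,\eta_{k-i})\le\varepsilon$.

Regard $(m_{ij})$ as a measure $m$ on $\{1,\dots,n\}^2$. By Lemma 4 and $k+1\le2k$,
$$
m(i\le t)\le\frac a\alpha\,t,\qquad m(j\le t)\le\frac b\beta\,t\qquad(t\ge0), \tag{12}
$$
$$
m(i+j\le k+1)\ge sk-\ell\qquad(1\le k\le n). \tag{13}
$$

**Step 3: First moments.** By (13), $m$ has total mass at least $G$. Taking mass in increasing order of $i+j$, we obtain a measure $m'\le m$ of total mass $G$ with
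$$
m'(i+j\le t)=\min\{G,\,m(i+j\le t)\}\qquad(t\ge0).
$$
By (12),
$$
\int i\,dm'=\int_0^\infty m'(i>t)\,dt\ge\int_0^\infty\Bigl(G-\frac a\alpha t\Bigr)_+dt=\frac{\alpha G^2}{2a}.
$$
Adding the corresponding bound for $j$ gives $\int(i+j)\,dm'\ge G^2/(2\gamma)$.

In the other direction, we have
$$
m'(i+j\le t)\ge\min\bigl\{G,\,(s(t-2)-\ell)_+\bigr\}\qquad(t\ge0).
$$
This is trivial for $t<2$, and otherwise follows from (13) with $k=\min(n,\lfloor t\rfloor-1)$. Integrating $G-m'(i+j\le t)$ over $t$ yields
$$
\frac{G^2}{2\gamma}\le\int(i+j)\,dm'\le G\Bigl(2+\frac\ell s\Bigr)+\frac{G^2}{2s}.
$$
Hence $G(s-\gamma)\le4s\gamma+2\ell\gamma$. Substituting $G=sn-\ell$ gives $\ell(s+\gamma)\ge sn(s-\gamma)-4s\gamma$, which implies (11). ∎

*Proof of Theorem 4.* The set $w(Z)$ is compact. Suppose that $\dim_Hw(Z)>\sigma>\gamma$. By Frostman's lemma (Mattila, 1995, Theorem 8.8), it carries a probability measure $\lambda$ with $\lambda(J)\le Q_0|J|^\sigma$ for all intervals $J$ and some $Q_0\ge1$.

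Divide $\mathbb R$ into half-open intervals of length $\delta\le1$. For each interval of positive $\lambda$-mass, choose a point of $Z$ that $w$ maps into it, and give that point the mass of the interval. The resulting measure $P$ has finite support, and $P(w\in J)\le3^\sigma Q_0|J|^\sigma$ whenever $|J|\ge\delta$. Lemma 5 gives $3^\sigma Q_0\ge c_0\delta^{-\sigma\theta}$ for a fixed $\theta>0$. This fails for small $\delta$. ∎

## 6 Proofs of the main results

We first apply Theorem 4 to offsets.

**Lemma 6.** *Under (D), the range $w(\Gamma)$ of every offset has Lebesgue measure zero.*

*Proof.* Outside $M\times N$, the offset takes only countably many values, one for each rigid set in (D). This settles the case in which $M$ or $N$ is empty.

Otherwise, choose $a>\dim_PM$ and $b>\dim_PN$ with $\alpha/a+\beta/b>1$. Cover $M$ by countably many sets $E_k\subset S$ with $\overline{\dim}_BE_k<a$, and $N$ by countably many sets $F_l\subset T$ with $\overline{\dim}_BF_l<b$. Taking closures preserves upper box dimension. These sets are totally bounded and $X,Y$ are complete, so we may assume that they are compact.

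By (3), Theorem 4 applies to $w$ on each set $\Gamma\cap(E_k\times F_l)$. Each of the countably many images has Hausdorff dimension below one. ∎

*Proof of Theorem 2.* By Lemma 1, some offset $w$ is not constant. By Lemma 6, there is a number $t\notin w(\Gamma)$ strictly between two of its values. Let
$$
A=\{x\in S:u(x)>t\},\qquad B=\{y\in T:v(y)>t\},
$$
where points at which $u$ or $v$ is undefined are excluded. These sets are Borel. For $(x,y)\in\Gamma$, the conditions $x\in A$, $w(x,y)>t$ and $y\in B$ are equivalent. The sets $\{w>t\}$ and $\{w<t\}$ are non-empty and open in $\Gamma$, so both have positive $\pi$-mass. This proves (5).

If $R\subset S$ is rigid, then $A$ contains or misses $R\cap\Gamma_X$. So $A$ splits no rigid set, and neither does $B$.

Let $C\subset T$ be tame. Then $v$ is continuous on $C$, and $v(y)\in w(\Gamma)$ for $y\in C\cap\Gamma_Y$. Any other $y\in C$ is a limit of points $y_n\in C$ with partners in one rigid set. The numbers $v(y_n)$ are then all equal to one element of $w(\Gamma)$, and so is $v(y)$. Hence $v$ omits the value $t$ on $C$, and $B\cap C$ is clopen in $C$. Tame subsets of $S$ are treated in the same way. ∎

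*Proof of Theorem 1(a).* We check that $T$ is tame. Given $y\in T$, choose $(x_n,y_n)\in\Gamma$ with $y_n\to y$. Along a subsequence, the $x_n$ lie in one rigid set or converge within the compact set. In the second case $y\in\Gamma_Y$, because $\Gamma$ is closed. So $T$ is tame.

If uniqueness failed, Theorem 2 would give a non-trivial clopen set $B\subset T$ and a Borel set $A$ of equal mass that splits no rigid set. This contradicts the hypothesis. ∎

*Proof of Theorem 1(b) and Proposition 1.* Let $f_0=f$, and let $f_1$ be any potential. By Lemmas 1 and 6, the functions $u$ and $v$ are continuous on the supports, and $K=u(S)=v(T)=w(\Gamma)$ is a compact null set. Let $(s_k,t_k)$ be the bounded components of $\mathbb R\setminus K$, and put
$$
A_k=\{x\in S:u(x)\ge t_k\},\qquad B_k=\{y\in T:v(y)\ge t_k\},\qquad\ell_k=t_k-s_k .
$$
The sets $A_k$ and $B_k$ are non-trivial and clopen, and both have mass $\pi(w\ge t_k)$. For $x\in A_k$ and $y\in T\setminus B_k$,
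$$
c(x,y)-f_0(x)-f_0^c(y)\ge u(x)-v(y)\ge\ell_k>0 .
$$
So $(A_k,B_k)$ satisfies (2). Since $K$ is null, the distance from $\min K$ to any point of $K$ is the total length of the gaps between them. Thus $u=\min K+\sum_k\ell_k\mathbf 1_{A_k}$, which is the representation in Proposition 1. If uniqueness fails, $f_1$ can be chosen with $u$ non-constant, and then at least one gap exists.

Conversely, let $(A,B)$ satisfy (2). By compactness, there is $\delta>0$ with $c-f\oplus f^c\ge\delta$ on $A\times(T\setminus B)$. This set misses $\Gamma$. Since $\mu(A)=\nu(B)$, the set $(S\setminus A)\times B$ also has $\pi$-mass zero. It is open in $S\times T$, so it misses $\Gamma$ too. The pair $(f+\delta\mathbf 1_A,\,f^c-\delta\mathbf 1_B)$ therefore satisfies the hypotheses of Lemma 2, and uniqueness fails.

It remains to prove the last two claims of Proposition 1. Let $\mathcal K$ be the set of restrictions of potentials to $S$. It is convex by Lemma 2, applied to convex combinations of pairs $(f,f^c)$. Hence every element of the linear span of $\mathcal K-\mathcal K$ is a multiple of some difference $u$.

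The sets $A_k$ belonging to $u$ are nested, distinct and clopen, so their masses are distinct elements of $V(\mu)\cap V(\nu)$. Thus $u$ takes at most $m+1$ values. A space of functions of dimension at least $m+2$ has $m+2$ linearly independent point evaluations, and so contains a function with at least $m+2$ values. The span therefore has dimension at most $m+1$, and it contains the constants. ∎

*Proof of Theorem 3.* Define $u=f_1-f_0$ and $v=f_0^c-f_1^c$. Each of the four terms is an infimum of $L$-Lipschitz functions, so $u$ and $v$ are $2L$-Lipschitz. On $\Gamma$, put
$$
e(x,y)=v(y)-u(x)=c(x,y)-f_1(x)-f_1^c(y)\ge0 .
$$
Optimality of $f_1$ gives $\int u\,d\mu_1\ge\int v\,d\nu_1$. Hence
$$
\int e\,d\pi\le\int v\,d(\nu-\nu_1)+\int u\,d(\mu_1-\mu)\le2LW .
$$
Let $Z=\{z\in\Gamma:e(z)\le3r\}$. By Markov's inequality,
$$
3\,\pi(\Gamma\setminus Z)\le 2LW/r<\kappa(r). \tag{14}
$$
Put $\delta=(L+3)r$ and $L_0=2L\operatorname{diam}S$. Since $\operatorname{osc}_Su\le L_0$, we may assume that $\delta\le1$.

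For $z,z'\in Z$, the function $f_1$ satisfies the upper bound in (4) up to the error $e(z)\le3r$, while $f_0$ satisfies the lower bound exactly. So $w(x,y)=u(x)$ satisfies (10) on $Z$.

Let $h=\operatorname{osc}_Su-2\delta$. We may assume that $h>0$. We claim that every $t$ in the interval $J_0=[\min_Su+\delta,\max_Su-\delta]$ lies within $\delta$ of a value of $w$ on $Z$. Suppose that $t$ does not, and define subsets of $S$ and $T$ by
$$
A_0=\{u\le t-Lr\},\quad A_1=\{u\ge t+Lr\},\quad B_0=\{v\le t-Lr\},\quad B_1=\{v\ge t+Lr\}.
$$
They are admissible in (6). On $Z$ we have $|u(x)-t|>\delta$ and $0\le v(y)-u(x)\le3r$, so $Z\subset(A_0\times B_0)\cup(A_1\times B_1)$. Each of the three terms in (6) is then at most $\pi(\Gamma\setminus Z)$. This contradicts (14) and proves the claim.

Take $\lfloor h/\delta\rfloor+1$ points $t_k\in J_0$ with spacing $\delta$, and choose $z_k\in Z$ with $|w(z_k)-t_k|\le\delta$. Let $P$ be the law of $z_k$ for a uniformly chosen index. An interval $J$ with $|J|\ge\delta$ contains $w(z_k)$ for at most $4|J|/\delta$ indices, so $P(w\in J)\le4|J|/h$.

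Lemma 5, with $\sigma=1$ and $Q=(4+L_0)/h\ge1$, gives $h\le(4+L_0)c_0^{-1}\delta^\theta$. Hence $\operatorname{osc}_Su\le Cr^\theta$.

For the last assertion, take $r=(4LW/\kappa_0)^{1/(1+s)}$ if this number lies in $(0,1]$. If it exceeds one, use $\operatorname{osc}_Su\le L_0$. If $W=0$, let $r\to0$. ∎

## A Omitted proof: sharpness for the quadratic cost

We prove the second assertion of Theorem 1(c). The supports will be lacunary curves whose coordinates are reused at widely separated scales, as in the embedding theorem of Assouad (1983). The ambient dimension depends on $a$ and $b$, and we do not try to minimize it.

Let $1/a+1/b=1$, and let $m$ be a large integer. Identify $\mathbb R^{2m}$ with $\mathbb C^m$, and let $\mathbf e_k$ be the standard basis vector with index $k \bmod m$. For $s,t\in[0,1]$, put
$$
x(s)=\sum_{k\ge0}2^{-k/a}e^{\mathrm i2^ks}\,\mathbf e_k,\qquad y(t)=\sum_{l\ge0}2^{-l/b}e^{\mathrm i2^lt}\,\mathbf e_l .
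$$
Since $\sum_k2^{-k/a}\min(2,2^kh)=O(h^{1/a})$, the first curve is $1/a$-Hölder. Likewise, the second is $1/b$-Hölder. Their images $S$ and $T$ thus have packing dimensions at most $a$ and $b$. The real inner product is
$$
\langle x(s),y(t)\rangle=\sum_{k\equiv l\ (\mathrm{mod}\ m)}2^{-k/a-l/b}\cos(2^ks-2^lt).
$$
Write $h=|s-t|$.

**Diagonal terms.** The terms with $k=l$ sum to $2-D(h)$, where $D(h)=\sum_k2^{-k}(1-\cos2^kh)$. For $0<h\le1$, the term with $1\le2^kh<2$ shows that
$$
D(h)\ge(1-\cos1)\,h/2\ge h/5 .
$$

**Off-diagonal terms.** For $\lambda\ne\lambda'$, define
$$
R_{\lambda,\lambda'}(s,t)=\cos(\lambda s-\lambda't)-\frac{\lambda\cos((\lambda-\lambda')s)-\lambda'\cos((\lambda-\lambda')t)}{\lambda-\lambda'} .
$$
This function vanishes for $s=t$, and it is unchanged when $(\lambda,s)$ and $(\lambda',t)$ are exchanged. Suppose that $\lambda\ge2\lambda'>0$. Then $|R_{\lambda,\lambda'}|\le4$ and
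$$
|\partial_tR_{\lambda,\lambda'}|=\lambda'\,\bigl|\sin(\lambda s-\lambda't)-\sin((\lambda-\lambda')t)\bigr|\le\lambda'\min(2,\lambda h).
$$
Hence $|R_{\lambda,\lambda'}|\le\min(4,\,2\lambda'h,\,\lambda\lambda'h^2)$.

Put $\rho=\min(1/a,1/b)$. If $|k-l|=n$ and $j=\min(k,l)$, then $2^{-k/a-l/b}\le2^{-n\rho}2^{-j}$. For $h>0$, the sum of $2^{-k/a-l/b}|R_{2^k,2^l}|$ over the pairs with $|k-l|=n\geq1$ is therefore at most
$$
2\cdot2^{-n\rho}\,h\sum_{j\ge0}\min\Bigl(\frac4{2^jh},\ 2,\ 2^{n+j}h\Bigr)\le2\cdot2^{-n\rho}(2n+10)\,h .
$$
Here the ranges $2^jh>1$, $2^{-n}<2^jh\le1$ and $2^jh\le2^{-n}$ contribute at most $8$, $2n$ and $2$ to the sum over $j$. Only $n\ge m$ occurs in the inner product. We fix $m$ so large that the total over these $n$ is at most $h/10$.

**Conclusion.** The terms subtracted in $R_{2^k,2^l}$ depend on $s$ alone or on $t$ alone, and their weighted series converge uniformly. Consequently, there are continuous functions $\varphi,\psi$ on $[0,1]$ with
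$$
\|x(s)-y(t)\|^2=\varphi(s)+\psi(t)+U(s,t),\qquad U(s,s)=0,\qquad U(s,t)\ge\frac{|s-t|}5 .
$$
For $z=(x(s),y(s))$ and $z'=(x(t),y(t))$ with $s\ne t$, we get $\Delta(z,z')=U(s,t)+U(t,s)>0$. So both curves are injective, and functions of $s$ and $t$ can be read as functions on $S$ and $T$.

Let $\pi$ be the image of Lebesgue measure under $s\mapsto(x(s),y(s))$, and let $\mu,\nu$ be its marginals. The two pairs
$$
\bigl(\varphi(s),\ \psi(t)\bigr)\qquad\text{and}\qquad\bigl(\varphi(s)+s/5,\ \psi(t)-t/5\bigr)
$$
satisfy the dual constraint on $S\times T$, with equality on $\operatorname{supp}\pi$. Thus $\pi$ is optimal, and Lemma 2 shows that the potentials are not unique.

Both supports are connected, so $V(\mu)=V(\nu)=\emptyset$. Finally, if $\dim_PS<a$ or $\dim_PT<b$, then (D) would hold with $M=S$ and $N=T$, contradicting Theorem 1(b). The dimensions are therefore exactly $a$ and $b$. ∎
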